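# THE EXACT WORST-CASE RADIUS OF THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amaldi and Hauser showed that the relaxation method with steps of length at most one, started at the origin on an inconsistent system of homogeneous inequalities in $\mathbb R^n$, stays in a ball of radius $O(2^{3n/2}\kappa)$. Here $\kappa$ is a determinantal condition number. We find the best possible radius exactly, for every $n$, every $\kappa$ and every norm of the starting point. From the origin it lies between $\sqrt n\,\kappa$ and $\sqrt{en}\,\kappa$. We also admit over-relaxed steps with parameter $1<\lambda<2$, whose lengths have no a priori bound. The radius then remains of order $\sqrt n$, but the exponent of $\kappa$ rises to $(\lambda/(2-\lambda))^2$. This second bound is attained up to an additive constant as $n\to\infty$.

**AMS subject classifications.** Primary 15A39, 52B55. Secondary 90C05, 65F10.

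**Key words.** Relaxation method, perceptron boundedness, condition number, over-relaxation, sharp constants.

## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [13] treats a system of linear inequalities one constraint at a time. It picks an inequality that the current point violates and moves the point along the corresponding normal. In the original method the length of the move is $\lambda$ times the distance to the violated half-space, where $\lambda$ is the relaxation parameter. In the perceptron algorithm the normal itself is added.

On an inconsistent system the corrections never end, and one wants to know how far they can carry the iterates. This question arises in learning from non-separable data. It also arises in herding, where a bound on the iterates controls the error of the empirical moments [7].

The setting is as follows. Let $A\subset\mathbb R^n$ be a finite set, which in this introduction consists of unit vectors. We consider sequences with

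$$x_{i+1}=x_i+\eta_i a_i,\qquad a_i\in A,\qquad a_i\cdot x_i\le 0, \tag{1.1}$$

and step lengths

$$0\le\eta_i\le U. \tag{1.2}$$

For $\eta_i\equiv1$ these sequences are bounded, by the perceptron boundedness theorem, whose proof was completed by Block and Levin [6]. Amaldi and Hauser [3, Theorem 6.1] extended this to (1.2) and obtained the estimate

$$\|x_i\|\le 2\max\big(\|x_0\|,\ U[2^{3n/2}\kappa+1]\big). \tag{1.3}$$

Here $1/\kappa=1/\kappa(A)$ is the least volume of a parallelepiped spanned by linearly independent elements of $A$. We know of no published improvement of (1.3). The recent bounds of Harks [8] concern a different extension, in which the increment is chosen greedily for a possibly nonsymmetric score.

A parallel literature deals with projections. Aharoni, Duchet and Wajnryb [2] and Meshulam [12] showed that successive projections onto finitely many affine subspaces stay bounded, and [12] also states this for relaxed projections. Bauschke and Tung [4, 5] extended these results to polyhedra and to Hilbert spaces, and Reem and Censor [14] to averaged and perturbed iterations. To our knowledge, none of the constants in these theorems is known to be optimal.

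What is the best bound that can take the place of (1.3)? Theorems 6.1 and 7.2 give the answer:

$$\|x_i\|^2\le\max\big(\|x_0\|^2+U^2\rho_{n-1}(\kappa)^2,\ U^2\rho_n(\kappa)^2\big), \tag{1.4}$$

where $\rho_0=0$, $\rho_1=1$ and, for $k\ge2$,

$$\rho_k(K)=\sqrt{\frac k\sigma},\qquad \sigma\in(0,1],\qquad \sigma\Big(\frac{k-\sigma}{k-1}\Big)^{k-1}=K^{-2}. \tag{1.5}$$

The right-hand side of (1.4) cannot be lowered for any value of $n\ge2$, $\kappa$, $\|x_0\|$ and $U$. Since $\rho_n(\kappa)\le\sqrt{en}\,\kappa$, the factor $2^{3n/2}$ in (1.3) becomes $\sqrt{en}$.

We obtain (1.4) as the case $\lambda=1$ of a theorem for the weaker step rule

$$0\le\eta_i\le U+\lambda|a_i\cdot x_i|,\qquad 1\le\lambda<2, \tag{1.6}$$

which covers both perceptron steps and over-relaxed projections. Throughout the paper we write

$$\theta=\frac{\lambda}{2-\lambda},\qquad \gamma=\lambda(2-\lambda),\qquad \Gamma_k=\Big(\sum_{j=0}^{k-1}\gamma^{-j}\Big)^{1/2}.$$

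Under (1.6), the bound (1.4) holds with $\rho_k(\kappa)$ replaced by

$$M_k(\kappa,\lambda)=\frac1{2-\lambda}\min\big(\rho_k(\kappa^{\theta^2}),\ 3\kappa\Gamma_k\big). \tag{1.7}$$

Both terms of the minimum are sharp. For fixed $\kappa$ and $\lambda$, the first is attained up to an additive constant as $n\to\infty$. The second is, up to an absolute factor, the best bound that is linear in $\kappa$. Thus a bound linear in $\kappa$ needs a factor exponential in the dimension precisely when $\lambda>1$, and $\theta^2$ is the least power of $\kappa$ for which such a factor can be avoided. Sharpness always refers to the worst case over all $A$ with a given bound on $\kappa(A)$. For $\lambda>1$ we do not determine the exact value in each fixed dimension.

In Section 8 these results are carried over to inhomogeneous systems. Unlike in [3, Theorem 7.1], the right-hand side of the system does not enter the condition number.

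Our proof uses the function $\max_F(\|\pi_{F^\perp}x\|^2+r_F^2)$, where $F$ runs through the subspaces spanned by subsets of $A$. Its sublevel sets are intersections of cylinders, like the gauge ball of [3]. A function of this form, together with the recursion (3.2) below, is also used to prove Lipschitz continuity of the polyhedral play operator in hysteresis theory, see Krejčí [10]. There the radius depends only on $\dim F$, and all angles are replaced by the worst one. The idea of collecting successive angles into a determinant occurs in [3] and in Meany's inequality [11]. The new ingredients here are the exact optimisation of the recursion (Lemma 3.2), monotonicity under over-relaxation (Lemma 5.1), and the matching trajectories (Section 7).

We use the following notation. The Euclidean norm is $\|\cdot\|$, and we put $\hat a=a/\|a\|$ and $\hat A=\{\hat a:a\in A\}$. The orthogonal projections onto $\operatorname{span}(F)$ and onto its orthogonal complement are $\pi_F$ and $\pi_{F^\perp}$. A finite set $B$ of vectors is also viewed as a matrix of columns, and $\operatorname{vol}(B)=(\det B^{\mathrm T}B)^{1/2}$. Thus $\kappa(A)$ is the maximum of $1/\operatorname{vol}(B)$ over the nonempty linearly independent sets $B\subseteq A$. Finally, $\mathbf 1$ is the vector of ones and $t_+=\max(t,0)$.

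## 2. The Geometry of the Worst Case

The planar case with $U=\lambda=1$ already shows why an exact answer is possible. This section is motivation only.

Take $A=\{\pm v_1,\pm v_2\}$ with $v_1=(1,0)$ and $v_2=(-c,d)$, where $c=\cos\varphi$, $d=\sin\varphi$ and $0<\varphi\le\pi/2$. From any point we can walk to the line $v_j\cdot x=0$ and then take a full step along $v_j$. The net effect is a projection onto the line $v_j\cdot x=1$. Alternating the two projections leads to the point

$$y=\Big(1,\frac{1+c}{d}\Big),\qquad \|y\|=\frac1{\sin(\varphi/2)}.$$

For an upper bound, follow [3] and cut a disc of radius $\rho$ by strips parallel to $v_1$ and $v_2$, so that each strip leaves two edges of length $2$. No step can leave the resulting body as long as the caps that were removed do not overlap. The condition for this is $2\arcsin(1/\rho)\le\varphi$, that is, $\rho\ge\|y\|$. Hence the cuts begin to interfere exactly at a point that the iterates can approach.

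In higher dimensions, suppose that steps inside a subspace $F$ can bring $\pi_Fx$ to a point $y$ of norm $r$. Add a unit vector $a$ at distance $d$ from $F$ whose projection onto $F$ has length $c$ and points against $y$. The new coordinate can then be driven to $(1+cr)/d$, so that $r^2$ grows to $r^2+(1+cr)^2/d^2$. We choose the cuts by this very recursion, working upwards from the zero subspace. In [3] they are chosen downwards, with a safety factor of $2^{3/2}$ in each dimension.

## 3. An Extremal Problem to Quantify the Bounds

For $k\ge2$, the function $\sigma\mapsto\sigma((k-\sigma)/(k-1))^{k-1}$ has logarithmic derivative $k(1-\sigma)/(\sigma(k-\sigma))$. It therefore increases strictly from $0$ to $1$ on $[0,1]$. Hence (1.5) defines $\rho_k(K)$ for all $K\ge1$, as an increasing function of $K$. From $1/\sigma=K^2(1+\frac{1-\sigma}{k-1})^{k-1}$ we get

$$\sqrt k\,K\le\rho_k(K)\le\sqrt{ek}\,K. \tag{3.1}$$

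Letting first $K$ and then $k$ tend to infinity shows that the constant $e$ cannot be reduced.

**DEFINITION 3.1.** *A profile of length $k$ is a vector $d\in(0,1]^k$ with $d_1=1$. We associate with it the numbers $c_j=(1-d_j^2)^{1/2}$ and $K(d)=\prod_jd_j^{-1}$, and the sequence $R_j=R_j(d)$ given by*

$$R_0=0,\qquad R_j^2=R_{j-1}^2+\Big(\frac{1+c_jR_{j-1}}{d_j}\Big)^2. \tag{3.2}$$

Linearly independent unit vectors $v_1,\dots,v_k$ have the profile $d_j=\operatorname{dist}(v_j,\operatorname{span}(v_1,\dots,v_{j-1}))$, and their volume is $1/K(d)$.

**LEMMA 3.2.** *Let $K\ge1$.*

*i) Every profile of length $k$ with $K(d)\le K$ satisfies $R_k(d)\le\rho_k(K)$.*

*ii) For $k\ge2$ there is a profile with $K(d)=K$, $R_k(d)=\rho_k(K)$ and $c_j\le\rho_k(K)/(k-1)$ for all $j$.*

*iii) $\rho_k(K)$ is nondecreasing in $k$.*

*Proof.* For $k\ge2$ let $\sigma$ be as in (1.5).

i) The case $k=1$ is trivial, so let $k\ge2$. Let $f_1,\dots,f_k$ be the standard basis of $\mathbb R^k$, and put

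$$t_j=\frac{1+c_jR_{j-1}}{d_j},\qquad y_j=\sum_{l\le j}t_lf_l,\qquad v_1=f_1,\qquad v_j=d_jf_j-c_j\hat y_{j-1}\quad(j\ge2).$$

Then $\|y_j\|=R_j$, the $v_j$ are unit vectors with profile $d$, and $v_j\cdot y_k=d_jt_j-c_jR_{j-1}=1$ for all $j$. Let $\Sigma$ be their Gram matrix and $s$ its smallest eigenvalue. It follows that

$$R_k^2=\|y_k\|^2=\mathbf 1^{\mathrm T}\Sigma^{-1}\mathbf 1\le k/s.$$

The trace of $\Sigma$ is $k$, so $s\le1$. As in [9], we apply the inequality of arithmetic and geometric means to the other eigenvalues:

$$K^{-2}\le\det\Sigma\le s\Big(\frac{k-s}{k-1}\Big)^{k-1}.$$

Hence $s\ge\sigma$, which proves i).

ii) Put $\alpha=(1-\sigma)/(k-1)$ and

$$\Sigma=(1+\alpha)I-\alpha\mathbf 1\mathbf 1^{\mathrm T}. \tag{3.3}$$

This matrix has unit diagonal. Its eigenvalue is $\sigma$ on $\mathbf 1$ and $(k-\sigma)/(k-1)$ on $\mathbf 1^\perp$. It is therefore the Gram matrix of unit vectors $v_1,\dots,v_k$ whose profile $d$ has $K(d)=K$.

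Let $F_j=\operatorname{span}(v_1,\dots,v_j)$, and let $y_j\in F_j$ be defined by $v_l\cdot y_j=1$ for $l\le j$, with $y_0=0$. Taking inner products with $v_1,\dots,v_{j-1}$ shows that

$$\pi_{F_{j-1}}y_j=y_{j-1},\qquad \pi_{F_{j-1}}v_j=-\alpha y_{j-1}.$$

Thus $c_j=\alpha\|y_{j-1}\|$, and the equation $v_j\cdot y_j=1$ gives $\|y_j-y_{j-1}\|=(1+c_j\|y_{j-1}\|)/d_j$. So $\|y_j\|$ obeys (3.2), and $R_k^2=\mathbf 1^{\mathrm T}\Sigma^{-1}\mathbf 1=k/\sigma$. Finally, $c_j\le\alpha R_k\le\rho_k(K)/(k-1)$.

iii) We have $\rho_0<\rho_1<\sqrt2\le\rho_2$. For $k\ge2$, append $d_{k+1}=1$ to the profile of ii) and apply i). □

In particular, $M_k(\kappa,\lambda)$ is nondecreasing in $k$ and in $\kappa$. By (3.1) we also have $M_k(\kappa,1)=\rho_k(\kappa)$.

## 4. Selecting the Radii from the Bottom Up

In this section and the next, $A$ is a finite set of unit vectors and $\kappa\ge\kappa(A)$. We fix $w\ge0$ and $\lambda\in[1,2)$ and put

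$$\beta=\frac w{2-\lambda},\qquad \nu=\frac{\lambda-1}{\sqrt\gamma},\qquad \psi(c)=\min\big(\theta c,\ \sqrt{c^2+\nu^2}\big).$$

Note that $1+\nu^2=1/\gamma$, and that $\psi(c)=c$ when $\lambda=1$. A *flat* is a subspace spanned by a subset of $A$, the zero subspace included.

**DEFINITION 4.1.** *The radii of the flats are defined by induction on the dimension, starting from $r_{\{0\}}=0$. For a flat $F$ and $a\in A\setminus F$ let*

$$t(F,a)=\frac{\beta+\psi(\|\pi_Fa\|)\,r_F}{\|\pi_{F^\perp}a\|}.$$

*For a nonzero flat $G$ let $r_G\ge0$ be given by*

$$r_G^2=\max\big\{r_F^2+t(F,a)^2:\ F\text{ a flat},\ a\in A\setminus F,\ G=F+\mathbb Ra\big\}. \tag{4.1}$$

**LEMMA 4.2.** *Every flat $G$ of dimension $k$ satisfies $r_G\le wM_k(\kappa,\lambda)$.*

*Proof.* We may assume $k\ge1$. Following maximisers in (4.1) down to $\{0\}$, we obtain an ordered basis of $G$ contained in $A$. Its profile $d$ satisfies $K(d)\le\kappa$, and $r_G=r_k$, where

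$$r_0=0,\qquad r_j^2=r_{j-1}^2+\Big(\frac{\beta+\psi(c_j)r_{j-1}}{d_j}\Big)^2.$$

We first use $\psi(c)\le\theta c$. Let $\ell_j=(d_j^2+\theta^2c_j^2)^{1/2}\ge1$, and consider the profile $\tilde d_j=d_j/\ell_j$, for which $\tilde c_j=\theta c_j/\ell_j$. For $r\ge0$ we have

$$\frac{\beta+\theta c_jr}{d_j}\le\frac{\beta+\tilde c_jr}{\tilde d_j},$$

so $r_j\le\beta R_j(\tilde d)$ by induction. Bernoulli's inequality gives

$$\tilde d_j^{-2}=1+\theta^2(d_j^{-2}-1)\le d_j^{-2\theta^2},$$

and hence $K(\tilde d)\le\kappa^{\theta^2}$. Lemma 3.2 i) now yields $r_G\le\beta\rho_k(\kappa^{\theta^2})$.

Next we use $\psi(c)\le\sqrt{c^2+\nu^2}$. Put $g=\sqrt\gamma\in(0,1]$, $\delta_j=gd_j$ and $\omega=g\beta$. Since $c_j^2+\nu^2=(1-\delta_j^2)/\gamma$, we have

$$\delta_j^2r_j^2\le\delta_j^2r_{j-1}^2+\Big(\omega+r_{j-1}\sqrt{1-\delta_j^2}\Big)^2=\Big(r_{j-1}+\omega\sqrt{1-\delta_j^2}\Big)^2+\omega^2\delta_j^2 .$$

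Let $z_0=1$, $z_j=\delta_1^2\cdots\delta_j^2\le g^{2j}$ and $q_j=r_j\sqrt{z_j}$. Multiplying the last display by $z_{j-1}$ gives

$$q_j^2\le\big(q_{j-1}+\omega\sqrt{z_{j-1}-z_j}\big)^2+\omega^2z_j.$$

By induction and the triangle inequality in the plane,

$$q_k\le\omega\sum_{j=1}^k\sqrt{z_{j-1}-z_j}+\omega\Big(\sum_{j=1}^kz_j\Big)^{1/2}. \tag{4.2}$$

Write $S=\sum_{j=0}^{k-1}\gamma^j=\gamma^{k-1}\Gamma_k^2$. The second term of (4.2) is at most $\omega\sqrt S$. For the first term, summation by parts gives

$$\sum_{j=1}^kg^{1-j}(z_{j-1}-z_j)\le1+(1-g)\sum_{j=1}^{k-1}g^{-j}z_j\le2,$$

while $\sum_{j=1}^kg^{j-1}\le(1+g)S\le2S$. By the Cauchy–Schwarz inequality, the first term is at most $2\omega\sqrt S$. Since $\sqrt{z_k}\ge g^k/\kappa$, we conclude that

$$r_G\le3\omega\sqrt S\,\kappa g^{-k}=3\beta\kappa\Gamma_k.\qquad\square$$

## 5. The Potential and its Properties

Define

$$\Phi(x)=\max_F\big(\|\pi_{F^\perp}x\|^2+r_F^2\big), \tag{5.1}$$

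where $F$ runs through all flats. This function is convex. The flat $\{0\}$ shows that $\Phi(x)\ge\|x\|^2$.

**LEMMA 5.1.** *If $a\in A$ and $0\le\eta\le w-\lambda\,a\cdot x$, then $\Phi(x+\eta a)\le\Phi(x)$.*

*Proof.* Let $x'=x+\eta a$, and suppose that $\Phi(x')>\Phi(x)$. Let $F$ attain the maximum in (5.1) at $x'$. Then $\eta>0$ and $a\notin F$, because otherwise the term of $F$ would have the same value at $x$. Write

$$G=F+\mathbb Ra,\qquad r=r_F,\qquad c=\|\pi_Fa\|,\qquad d=\|\pi_{F^\perp}a\|,\qquad u=\pi_{F^\perp}a/d,$$

$$\tau=u\cdot x',\qquad p=\|\pi_Fx'\|,\qquad z=a\cdot x',\qquad h=\eta-2z.$$

We have $\pi_{G^\perp}x'=\pi_{G^\perp}x$, $u\cdot x=\tau-\eta d$ and $\|x\|^2=\|x'\|^2+\eta h$. Moreover,

$$\Phi(x')=\|\pi_{G^\perp}x\|^2+\tau^2+r^2=\|x'\|^2-p^2+r^2.$$

Since $\Phi(x')\ge\|x'\|^2$, we get $p\le r$. The value $\Phi(x')$ exceeds each of the terms of $F$, $\{0\}$ and $G$ in $\Phi(x)$. These three comparisons give, in this order,

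$$2\tau>\eta d,\qquad \eta h<r^2-p^2,\qquad \tau^2>r_G^2-r^2\ge t(F,a)^2. \tag{5.2}$$

In particular $\tau>0$, and so

$$d\tau>\beta+\psi(c)r. \tag{5.3}$$

On the other hand, $z=d\tau+\pi_Fa\cdot\pi_Fx'$ implies

$$|z-d\tau|\le cp. \tag{5.4}$$

If $z\le\beta$, then $d\tau\le\beta+cr$. This contradicts (5.3), because $\psi(c)\ge c$. Hence $z>\beta$.

Substituting $a\cdot x=z-\eta$ and $\eta=h+2z$ in the step rule gives

$$(2-\lambda)(z-\beta)\le(\lambda-1)h. \tag{5.5}$$

So $\lambda>1$ and $h>0$. We now bound $d\tau$ in two ways.

First, (5.4) and the first inequality of (5.2) yield

$$h\le\eta-2d\tau+2cp\le c^2\eta+2cp.$$

Multiplying by $h$ and using the second inequality of (5.2), we find $h^2\le c^2(r^2-p^2)+2cph$. This says that $(h-cp)^2\le c^2r^2$, and therefore $h\le2cr$. Since $2(\lambda-1)/(2-\lambda)=\theta-1$, inequalities (5.4) and (5.5) give

$$d\tau\le z+cp\le\beta+\theta cr. \tag{5.6}$$

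Second, (5.5) implies

$$h\ge\frac{2-\lambda}{\lambda-1}(z-\beta),\qquad \eta\ge h+2(z-\beta)\ge\frac{\lambda}{\lambda-1}(z-\beta).$$

Hence $(z-\beta)^2\le\nu^2\eta h\le\nu^2(r^2-p^2)$. By (5.4) and the Cauchy–Schwarz inequality,

$$d\tau\le\beta+\nu\sqrt{r^2-p^2}+cp\le\beta+r\sqrt{c^2+\nu^2}. \tag{5.7}$$

Together, (5.6) and (5.7) contradict (5.3). □

**COROLLARY 5.2.** *Let $m=\operatorname{rank}(A)\ge1$ and $M_k=M_k(\kappa,\lambda)$. Suppose that $x_{i+1}=x_i+\eta_ia_i$ with $a_i\in A$ and $0\le\eta_i\le w-\lambda\,a_i\cdot x_i$ for all $i$, or more generally that $\Phi(x_i)$ is nonincreasing. Then*

$$\|x_i\|^2\le\max\big(\|x_0\|^2+w^2M_{m-1}^2,\ \|\pi_{A^\perp}x_0\|^2+w^2M_m^2\big)\le\|x_0\|^2+w^2M_m^2.$$

*Proof.* By Lemma 5.1, $\|x_i\|^2\le\Phi(x_i)\le\Phi(x_0)$. The only flat of dimension $m$ is $\operatorname{span}(A)$. Lemma 4.2 and the monotonicity of $M_k$ in $k$ therefore bound every term of $\Phi(x_0)$ as claimed. □

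## 6. Sharp Bounds for Homogeneous Systems

We can now state the main result, for normals of arbitrary length.

**THEOREM 6.1.** *Let $A$ be a finite set of nonzero vectors in $\mathbb R^n$ of rank $m\ge1$. Let $L=\max_{a\in A}\|a\|$, $\kappa\ge\kappa(\hat A)$, $U\ge0$ and $\lambda\in[1,2)$. Suppose that $x_{i+1}=x_i+\eta_ia_i$, where*

$$a_i\in A,\qquad a_i\cdot x_i\le0,\qquad 0\le\eta_i\le U+\lambda\frac{|a_i\cdot x_i|}{\|a_i\|^2}.$$

*Then, with $M_k=M_k(\kappa,\lambda)$ as in (1.7), we have for all $i$*

$$\|x_i\|^2\le\max\big(\|x_0\|^2+(ULM_{m-1})^2,\ \|\pi_{A^\perp}x_0\|^2+(ULM_m)^2\big). \tag{6.1}$$

*If $\eta_i\in[0,U]$ for all $i$, then (6.1) holds with $M_k=\rho_k(\kappa)$, and in particular*

$$\|x_i\|^2\le\|x_0\|^2+e\,m\,(UL\kappa)^2. \tag{6.2}$$

*Proof.* The $i$-th step moves along $\hat a_i$ by the amount $\eta_i\|a_i\|\le UL-\lambda\,\hat a_i\cdot x_i$. Apply Corollary 5.2 to $\hat A$ with $w=UL$. For the last assertion, take $\lambda=1$ and use the upper bound in (3.1), which also holds for $k=1$. □

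Since $\Phi$ is convex, the theorem remains true when each $x_{i+1}$ is a convex combination of several admissible successors of $x_i$. This covers simultaneous and mini-batch variants.

The proof in [3] also works with $\hat A$, and passes to $\kappa(A)$ only at the end. If that form is preferred, one may take $\kappa=L^m\kappa(A)$ in Theorem 6.1. Indeed, the least volume in $\hat A$ is attained on a set $\hat B$ of $m$ vectors, and $\operatorname{vol}(\hat B)\ge L^{-m}\operatorname{vol}(B)$.

For rational data, let $\mathscr D$ be the total bit length of $A$. As in [3], each entry contributes a sign bit and the binary digits of its numerator and denominator. The radius in [3, Corollary 6.2] is of order $2^{(n+2)\mathscr D+3n/2}U$. The dimension can be removed from this exponent.

**COROLLARY 6.2.** *If $A$ is rational and $\eta_i\in[0,U]$ in Theorem 6.1, then $\|x_i\|\le\|x_0\|+\sqrt{em}\,2^{2\mathscr D}U$.*

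*Proof.* Let $a\in A$ have bit length $\mathscr D(a)$, and let $q$ be the product of its denominators. Then $qa$ is an integer vector with entries of modulus at most $2^{\mathscr D(a)-n}$, so $\|a\|\le\|qa\|\le2^{\mathscr D(a)}$. Independent integer vectors have volume at least $1$. Hence $\operatorname{vol}(\hat B)\ge\prod_{a\in B}2^{-\mathscr D(a)}$ for every independent $B\subseteq A$. Thus $\kappa(\hat A)$ and $L$ are both at most $2^{\mathscr D}$, and (6.2) applies. □

## 7. Trajectories that Attain the Bounds

In this section all normals are unit vectors, and we scale so that $U=1$. A *run* is a sequence satisfying (1.1) and (1.6). The sets we construct satisfy $A=-A$. They are therefore inconsistent, and every finite run can be continued.

**LEMMA 7.1.** *Let $d$ be a profile of length $k\le n$, and define*

$$s_0=0,\qquad t_j=\frac{d_j(1+\lambda c_js_{j-1})}{1-|1-\lambda d_j^2|},\qquad s_j=\big(s_{j-1}^2+t_j^2\big)^{1/2}. \tag{7.1}$$

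*There is a set $A$ of $2k$ unit vectors, of rank $k$ and with $\kappa(A)=K(d)$, with the following property. For every $x_0$, the supremum of $\|x_i\|^2$ over all runs from $x_0$ and all $i$ is at least $\|\pi_{A^\perp}x_0\|^2+s_k^2$. If $\lambda=1$, then runs with $\eta_i\le1$ suffice.*

*Proof.* Choose orthonormal vectors $f_1,\dots,f_k$, and let $F_j=\operatorname{span}(f_1,\dots,f_j)$. Put

$$y_j=\sum_{l\le j}t_lf_l,\qquad v_1=f_1,\qquad v_j=d_jf_j-c_j\hat y_{j-1}\quad(j\ge2),$$

and $A=\{\pm v_1,\dots,\pm v_k\}$. Then $\|y_j\|=s_j$, and the $v_j$ have profile $d$. Adjoining a unit vector to a set never increases its volume, so $\kappa(A)=K(d)$.

For $\varepsilon=\pm1$ consider the affine maps

$$T_j^\varepsilon x=x+(\varepsilon-\lambda\,v_j\cdot x)v_j. \tag{7.2}$$

We claim that a finite run leads from any $x$ to $T_j^\varepsilon x$. Changing the signs of both $v_j$ and $\varepsilon$ does not alter the map, so we may assume that $z=v_j\cdot x\le0$. If $\varepsilon+\lambda|z|\ge0$, then (7.2) is a single admissible step. Otherwise $\varepsilon=-1$, and

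$$z'=v_j\cdot T_j^\varepsilon x=-1+(\lambda-1)|z|$$

satisfies $-1\le z'<z\le0$. In this case we move by $|z|$ along $v_j$, and then by $|z'|$ along $-v_j$.

If $\lambda=1$, an admissible step of length $\eta>1$ from $x$ along $a$ can be divided into steps of length at most $1$, the last of which has length exactly $1$. Each of them starts at a point whose inner product with $a$ is at most $a\cdot x+\eta-1\le0$. So all of them are admissible.

Let $\mathcal S$ be the closure, in the space of affine maps, of the set of finite compositions of the maps (7.2), including the identity. It is closed under composition. We show by induction on $j$ that $\mathcal S$ contains

$$Z_j^\varepsilon:x\mapsto\pi_{F_j^\perp}x+\varepsilon y_j\qquad(\varepsilon=\pm1).$$

For $j=0$ this is the identity. For $j\ge1$, the map $H^\varepsilon=T_j^\varepsilon Z_{j-1}^\varepsilon\in\mathcal S$ leaves $\pi_{F_j^\perp}x$ unchanged. With $\xi=f_j\cdot x$ we have $v_j\cdot Z_{j-1}^\varepsilon x=d_j\xi-\varepsilon c_js_{j-1}$. Hence $H^\varepsilon$ acts on this coordinate by

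$$\xi\mapsto\phi\,\xi+\varepsilon d_j(1+\lambda c_js_{j-1}),\qquad \phi=1-\lambda d_j^2\in(-1,1).$$

Choose signs $\varepsilon_l$ with $\varepsilon_l\phi^l=\varepsilon|\phi|^l$ for $l\ge0$. Summing a geometric series and using (7.1), we see that

$$Z_{j-1}^\varepsilon H^{\varepsilon_0}H^{\varepsilon_1}\cdots H^{\varepsilon_N}\to Z_j^\varepsilon\qquad(N\to\infty).$$

This completes the induction. Consequently, runs from $x_0$ come arbitrarily close to $\pi_{A^\perp}x_0+y_k$. □

For $\lambda=1$ the recursion (7.1) coincides with (3.2). Whenever $\lambda d_j^2\ge1$, it reads

$$t_j=\frac{d_j(1+\lambda c_js_{j-1})}{2-\lambda d_j^2}=\frac{d_j(\beta+\theta c_js_{j-1})}{1+\theta c_j^2},\qquad \beta=\frac1{2-\lambda}. \tag{7.3}$$

Let $W_n(\kappa,\lambda)$ denote the supremum of $\|x_i\|$ over all finite sets $A$ of unit vectors in $\mathbb R^n$ with $\kappa(A)\le\kappa$, all runs from the origin, and all $i$.

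**THEOREM 7.2.** *Let $n\ge2$, $\kappa\ge1$ and $\lambda\in[1,2)$.*

*i) Let $X\ge0$. The supremum of $\|x_i\|^2$ over all finite sets of unit vectors in $\mathbb R^n$ with $\kappa(A)\le\kappa$, all sequences (1.1) with $\eta_i\in[0,1]$ and $\|x_0\|=X$, and all $i$, equals*

$$\max\big(X^2+\rho_{n-1}(\kappa)^2,\ \rho_n(\kappa)^2\big).$$

*Also, $W_n(\kappa,1)=\rho_n(\kappa)$.*

*ii) There is a constant $C(\kappa,\lambda)$, independent of $n$, such that*

$$0\le\frac{\rho_n(\kappa^{\theta^2})}{2-\lambda}-W_n(\kappa,\lambda)\le C(\kappa,\lambda).$$

*iii) We have*

$$\frac25\cdot\frac{\Gamma_n}{2-\lambda}\le\sup_{\kappa\ge1}\frac{W_n(\kappa,\lambda)}\kappa\le3\cdot\frac{\Gamma_n}{2-\lambda}.$$

*iv) If $\lambda>1$ and $p<\theta^2$, then $\sup_{\kappa\ge1}W_n(\kappa,\lambda)/\kappa^p$ grows at least exponentially in $n$.*

*Proof.* All upper bounds on the iterates follow from Theorem 6.1 and the monotonicity of $M_k$ in $k$. We prove the lower bounds.

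i) Apply Lemma 7.1 with $\lambda=1$ to the profiles of Lemma 3.2 ii). Length $n$ gives $\rho_n(\kappa)^2$ from any starting point. Length $n-1$, with $x_0\perp A$, gives $X^2+\rho_{n-1}(\kappa)^2$. If $n-1=1$, use the profile $(1)$.

ii) By i) we may assume $\lambda>1$. We may also assume that $n$ is large. Implied constants depend only on $\kappa$ and $\lambda$.

Let $K=\kappa^{\theta^2}$, and let $\tilde d$ be the profile of length $n$ from Lemma 3.2 ii). Write $\tilde R_j=R_j(\tilde d)$. By (3.1), uniformly in $j$,

$$\tilde c_j=O(n^{-1/2}),\qquad \tilde R_j=O(n^{1/2}),\qquad \tilde t_j:=\frac{1+\tilde c_j\tilde R_{j-1}}{\tilde d_j}=O(1).$$

Apply Lemma 7.1 to the profile $d_j=\tilde d_j^{\,1/\theta^2}$, which has $K(d)=\kappa$. We have $c_j\le\tilde c_j$, and Bernoulli's inequality gives $\tilde c_j\le\theta c_j$. For large $n$, formula (7.3) therefore applies to all $j$. It shows that $\bar s_j=s_j/\beta$ satisfies $\bar s_j\ge g_j(\bar s_{j-1})$, where

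$$g_j(s)=\Big(s^2+\zeta^2\frac{(1+\tilde c_js)^2}{\tilde d_j^2}\Big)^{1/2},\qquad \zeta=\min_l\frac{d_l\tilde d_l}{1+\theta c_l^2}.$$

Here $0\le1-\zeta=O(1/n)$. On $[0,\infty)$ the function $g_j$ is increasing, and it is Lipschitz with constant $(1+\tilde c_j^2/\tilde d_j^2)^{1/2}=1/\tilde d_j$. The triangle inequality gives $g_j(\tilde R_{j-1})\ge\tilde R_j-(1-\zeta)\tilde t_j$. Therefore

$$(\tilde R_j-\bar s_j)_+\le\frac{(\tilde R_{j-1}-\bar s_{j-1})_+}{\tilde d_j}+O(1/n).$$

As $\prod_j\tilde d_j^{-1}=K$, iterating this inequality gives $\bar s_n\ge\tilde R_n-O(1)=\rho_n(K)-O(1)$.

iii) Let $S=\sum_{j=0}^{n-1}\gamma^j\in[1,n]$ and $k=\lfloor S\rfloor$. Choose

$$d_j=1\quad(j\le k),\qquad d_j^2=\frac2{\lambda(3-\lambda)}\quad(k<j\le n).$$

Then $1/\lambda\le d_j^2\le1$ for all $j$, and (7.3) gives $s_k^2=k\beta^2$. For $j>k$ we have

$$c_j^2=\frac{(\lambda-1)(2-\lambda)}{\lambda(3-\lambda)},\qquad 2-\lambda d_j^2=\frac{2(2-\lambda)}{3-\lambda},$$

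and hence

$$\frac{s_j^2}{s_{j-1}^2}\ge1+\Big(\frac{\lambda c_jd_j}{2-\lambda d_j^2}\Big)^2=\frac{3-\lambda}{2(2-\lambda)}=\frac1{\gamma d_j^2}.$$

Thus $s_n^2\ge\beta^2K(d)^2\,k\gamma^{k-n}$. Now $k\ge S/2$, and $k(1-\gamma)\le1$ implies $\gamma^{k-1}\ge1/e$. Since $S\gamma^{1-n}=\Gamma_n^2$, we obtain $s_n\ge\beta K(d)\Gamma_n/\sqrt{2e}$. It remains to note that $1/\sqrt{2e}>2/5$.

iv) Take $c_j=c$ for all $j\ge2$, with $c>0$ so small that (7.3) applies. Then

$$\frac{s_n^2}{K(d)^{2p}}\ge\beta^2\Big[\Big(1+\frac{\theta^2c^2(1-c^2)}{(1+\theta c^2)^2}\Big)(1-c^2)^p\Big]^{n-1}.$$

The bracket equals $1+(\theta^2-p)c^2+O(c^4)$, which exceeds $1$ for small $c$. □

The runs above use variable step lengths. For the classical perceptron, with $\eta_i\equiv1$, the bound is still correct up to a factor of $3$, and up to a factor tending to $2$ as $\kappa\to\infty$.

**PROPOSITION 7.3.** *For $n\ge2$ and $\kappa\ge1$ there are a set $A=-A$ of unit vectors in $\mathbb R^n$ with $\kappa(A)=\kappa$, a point $x_0$ with $\|x_0\|\le\sqrt n/2$, and a sequence (1.1) with $\eta_i\equiv1$ such that, for some $i$,*

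$$\|x_i\|^2\ge\|x_0\|^2+\max\Big(\frac13,\frac{1-\kappa^{-2}}2\Big)^2\rho_n(\kappa)^2.$$

*Proof.* Let $v_1,\dots,v_n$ have the Gram matrix (3.3) with $k=n$ and $K=\kappa$. Put $A=\{\pm v_1,\dots,\pm v_n\}$ and $v=\sum_jv_j$. Then $v_j\cdot v=\sigma$ and $\|v\|^2=n\sigma$.

Define $x_0$ by $v_j\cdot x_0=\alpha(j-\frac{n+1}2)$. These numbers sum to zero and have modulus at most $1/2$. Hence $x_0\perp v$ and $\|x_0\|^2\le n/(4(1+\alpha))\le n/4$.

Now add $v_1,\dots,v_n$ in cyclic order. After $N$ complete sweeps, the inner product tested before adding $v_j$ is

$$v_j\cdot(x_0+Nv+v_1+\dots+v_{j-1})=N\sigma-\frac{1-\sigma}2.$$

So a further sweep is admissible as long as $N\sigma\le(1-\sigma)/2$. We thus reach a point $x_0+Nv$ with $N\sigma\ge\max(\sigma,\frac{1-\sigma}2)\ge\frac13$. Its squared norm is $\|x_0\|^2+(N\sigma)^2\rho_n(\kappa)^2$, and $\sigma\le\kappa^{-2}$ by (3.1). □

## 8. Extension to Inhomogeneous Systems

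Lemma 5.1 does not assume that $a\cdot x\le0$. For this reason, systems $A^{\mathrm T}x>b$ can be treated without homogenisation.

**THEOREM 8.1.** *Let $A=(a^{[1]},\dots,a^{[k]})$ consist of nonzero vectors in $\mathbb R^n$ and have rank $m$. Let $b\in\mathbb R^k$, $\kappa\ge\kappa(\hat A)$, $U\ge0$ and $\lambda\in[1,2)$. Suppose that $x_{i+1}=x_i+\eta_ia^{[j_i]}$, where*

$$a^{[j_i]}\cdot x_i\le b_{j_i},\qquad 0\le\eta_i\le U+\lambda\,\frac{b_{j_i}-a^{[j_i]}\cdot x_i}{\|a^{[j_i]}\|^2}.$$

*For an arbitrary centre $\bar x\in\mathbb R^n$ put*

$$w=\max_j\Big(U\|a^{[j]}\|+\lambda\,\frac{b_j-a^{[j]}\cdot\bar x}{\|a^{[j]}\|}\Big)_+.$$

*Then for all $i$,*

$$\|x_i-\bar x\|^2\le\|x_0-\bar x\|^2+w^2M_m(\kappa,\lambda)^2.$$

*Proof.* With $a=a^{[j_i]}$, the step rule gives $\eta_i\|a\|\le w-\lambda\,\hat a\cdot(x_i-\bar x)$. Apply Corollary 5.2 to $\hat A$ and the sequence $x_i-\bar x$. □

For $U=0$ this is the method of Agmon, Motzkin and Schoenberg, with relaxation parameters varying in $[0,\lambda]$. Writing each equation as two inequalities, we also cover relaxed projections onto hyperplanes in any order. If all the hyperplanes lie within distance $\delta$ of the origin, the theorem gives

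$$\|x_i\|^2\le\|x_0\|^2+\delta^2\theta^2\min\big(\rho_m(\kappa^{\theta^2}),\ 3\kappa\Gamma_m\big)^2.$$

The map $T_j^\varepsilon$ in (7.2) is the relaxed projection with parameter $\lambda$ onto the hyperplane $v_j\cdot x=\varepsilon/\lambda$. The lower bounds of Theorem 7.2 therefore apply to this iteration too, with $\delta=1/\lambda$. We thus have a sharp form of the theorems of [2, 12] for hyperplanes.

Finally, for exact projections we obtain the optimal constant in the polyhedral boundedness theorem of [4]. The polyhedra need not come from a finite family.

**COROLLARY 8.2.** *Let $A$ be a finite set of unit vectors of rank $m\ge1$, and let $\kappa\ge\kappa(A)$. Let $Q_0,Q_1,\dots$ be polyhedra, each an intersection of half-spaces $\{x:a\cdot x\ge b\}$ with normals $a\in A$, and each within distance $\delta$ of the origin. If $x_{i+1}$ is the projection of $x_i$ onto $Q_i$, then*

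$$\|x_i\|^2\le\|x_0\|^2+\delta^2\rho_m(\kappa)^2.$$

*The constant $\rho_m(\kappa)$ is best possible for all $m$ and $\kappa$.*

*Proof.* Construct $\Phi$ with $\lambda=1$ and $w=\delta$, and write $x=x_i$ and $x'=x_{i+1}$. Every inequality $a\cdot x\ge b$ defining $Q_i$ has $b\le\delta$. By the optimality conditions for the projection, $x'-x$ is therefore a nonnegative combination of vectors $a\in A$ with $a\cdot x'\le\delta$.

Let $F$ be a flat of largest dimension attaining $\Phi(x')$. As in Lemma 5.1, $\|\pi_Fx'\|\le r_F$. Consider one of the vectors $a$ just mentioned, and suppose that $a\notin F$. Define $G$, $c$, $d$ and $\tau$ as in the proof of that lemma. Since $G$ does not attain the maximum, $\tau^2>t(F,a)^2$. On the other hand,

$$d\tau\le\delta+cr_F=d\,t(F,a).$$

Hence $\tau<0$, and so $a\cdot\pi_{F^\perp}x'=d\tau<0$. For $a\in F$ this inner product is zero.

It follows that $(x'-x)\cdot\pi_{F^\perp}x'\le0$. This gives $\|\pi_{F^\perp}x'\|\le\|\pi_{F^\perp}x\|$, and thus $\Phi(x')\le\Phi(x)$. Corollary 5.2 now yields the bound.

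For $\lambda=1$, the maps (7.2) are projections onto hyperplanes at distance $1$ from the origin. Optimality therefore follows from the proof of Lemma 7.1, applied to the profile of Lemma 3.2 ii), or to the profile $(1)$ when $m=1$. □
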